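# On the Leading Constant in the Cost of Approximating Positive Smooth Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a form of fixed degree $l$, with coefficients in $[0,1]$, over points of $[0,1]^n$ that satisfy packing constraints and a budget $\sum x_i\le k$. Serna and Xhafa gave an NC Approximation Scheme for positive smooth programs whose optimum is of order $n^l$. We ask what approximation costs on the scale $k^l$.

First, we reduce satisfiability of shallow circuits to this problem with an arbitrarily small loss in the exponent. Secondly, we give a deterministic algorithm that runs in polylogarithmic time with an explicit number of processors. The two bounds meet on programs of optimum $k^l$. For quadratic programs and any prime power $q$, reaching slightly more than $k^2/q$ takes $n^{(1/2+\gamma)\log_q n}$ processors, for arbitrarily small $\gamma>0$ and up to a polynomial in the input length. Under NC-SETH, the hypothesis that exhaustive search has the optimal exponent for satisfiability of NC circuits, it cannot be done in sequential time $n^{(1/2-\gamma)\log_q n}$. Finally, error $\varepsilon k^l$ is achievable in NC when $k\ge n2^{-O(\sqrt{\log n})}$, and under the same hypothesis this range is best possible.

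## 1 Introduction

A polynomial program is *smooth* if its terms of highest degree have bounded coefficients and its other terms are scaled accordingly. It is *positive* if all its data are non-negative. Arora, Karger and Karpinski [4] approximated smooth programs in polynomial time. Serna and Xhafa [20] obtained an NC Approximation Scheme (NCAS) for positive ones, using the Positive Linear Programming algorithm of Luby and Nisan [14]. In the quadratic case their error is $\varepsilon n^2$, so the scheme needs an optimum of order $n^2$. They asked whether all of Positive Quadratic Programming has an NCAS.

Packing constraints can make the optimum much smaller, even when all coefficients of the objective are of order one. If they allow a total weight of $k$, the meaningful error is $\varepsilon k^2$, or $\varepsilon k^l$ in degree $l$. In this paper we determine how far the scheme of [20] extends on this scale.

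The problem contains relaxations of dense constraint satisfaction, free games and Densest $k$-Subgraph. Quasi-polynomial schemes are known for these [1, 5, 15] and for fixed-degree polynomials over more general domains [7]. For dense constraint satisfaction, Yaroslavtsev [23] achieves time $\exp(O(\log^2|\Sigma|))$ plus a polynomial, where $\Sigma$ is the alphabet. Conditional lower bounds close to $n^{\log n}$ come from birthday repetition [1, 8, 15], and Golowich [11] gives one for free games that is also nearly tight in the error. Thus a general NCAS is not expected. These results leave at least an unspecified constant factor in the exponent. To our knowledge, the constant has not been determined for any of these problems.

We determine it for positive programs whose optimum has the largest possible value $k^l$, at an infinite sequence of approximation ratios. A solution of value $sk^l$ can be found in polylogarithmic time with about
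$$\exp\left(\binom l2\frac{\ln^2(n/k)}{2\ln(1/s)}\right)$$
processors, times a polynomial. Under NC-SETH, the constant in this exponent is optimal, even sequentially, in the limit as $s$ decreases to $q^{-\binom l2}$ for any prime power $q$. Under a weaker hypothesis, constant-ratio approximation in polynomial time fails once $\log(n/k)$ may grow faster than $\sqrt{\log n}$. The algorithm covers all values of the optimum. The lower bound uses general packing constraints, and we do not claim it for free games or Densest $k$-Subgraph.

NC-SETH is due to Abboud, Hansen, Vassilevska Williams and Williams [2]. It involves no approximation gap. We do not assume the Exponential Time Hypothesis for 3-SAT, which has been reported false (see [16]), or its strong form for CNF formulas. Converting a circuit to 3-CNF adds a variable for each gate, so a $2^{o(N)}$ algorithm for 3-SAT does not by itself refute our hypotheses. The reduction is unconditional.

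The constant $1/2$ arises differently on the two sides. The algorithm makes a sequence of guesses, each cheaper than the last, as in the counting method of Kleitman and Winston [13]. We implement this with multiplicative weights [3]. The reduction stores a witness in a symmetric bilinear form on $\mathbb F_q^a$, which has about $a^2/2$ free entries, and uses only about $q^a$ variables.

The reduction also uses linearized polynomials as in Gabidulin codes [9], a low-degree test [17, 19], and a standard interactive proof for shallow circuits [10, 21, 22]. Proof systems have been turned into quadratic programs in [6] and into linear programs in [12]. Here the objective only forces the answers to be somewhat concentrated. The interactive proof is checked entirely by packing constraints, at no cost in the leading constant.

## 2 Definitions

Throughout, $l\ge2$ is fixed. We write $\langle x,y\rangle=\sum x_iy_i$, and $|x|=\sum x_i$ for real $x\ge0$.

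A **Positive Program** of degree $l$ and budget $k$ is
$$\begin{array}{ll}\text{maximize}& p(x)=\sum_{i_1,\dots,i_l}a_{i_1\dots i_l}\,x_{i_1}\cdots x_{i_l}\\ \text{subject to}& Wx\le d,\quad |x|\le k,\quad x\in[0,1]^n,\end{array}\tag{1}$$
where the data are rational, $a_{i_1\dots i_l}\in[0,1]$, $W\ge0$, $d\ge0$, and $k\in\{1,\dots,n\}$. Its optimum is $p^*$ and its input length is $L\ge n$. Always $p^*\le k^l$, and we call the program *full* if $p^*=k^l$. This is the packing form used in the applications of [20]. Terms of lower degree and 0,1 solutions are treated in Subsection 4.3.

The **Approximation Exponent** $E_l(s)$, for $0<s<1$, is the infimum of the $\kappa\ge0$ for which some deterministic algorithm finds, for every full program, a feasible $x$ with $p(x)\ge sk^l$ in time $L^{O(1)}\exp(\kappa\ln^2n)$.

The **Satisfiability Exponent** $\sigma$ is the infimum of the $\sigma'$ with the following property. For every fixed $j$, satisfiability of fan-in two circuits with $N$ inputs, size at most $N^j$ and depth at most $\log^jN$ is decidable in deterministic time $O(2^{\sigma'N})$. Clearly $\sigma\le1$. **NC-SETH** states that $\sigma=1$.

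We use two published results. The first is the plane-versus-point test.

**Theorem 1** [17, 19] *There is an absolute constant $c_0$ with the following property. Let $K$ be a finite field, $m\ge3$, $\Delta\ge1$ and $\varphi:K^m\to K$. Suppose that each affine plane is assigned a polynomial of degree at most $\Delta$, and that the polynomial of a random plane agrees with $\varphi$ at a random point of that plane with probability at least $\theta$. Then some polynomial of degree at most $m\Delta$ agrees with $\varphi$ on a fraction at least $\theta-c_0m^{c_0}(\Delta/|K|)^{1/c_0}$ of $K^m$.*

**Theorem 2** [14] *For fixed $\beta>0$, given a bounded packing linear program, one can find in NC feasible solutions of the program and of its dual whose values are within a factor $1+\beta$.*

## 3 Reducing Circuit Satisfiability to Positive Programs

In this section we prove the following theorem.

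**Theorem 3** *Fix a prime power $q$ and $\eta,\gamma\in(0,1]$, and let $\delta=\gamma/500$. Let $\Phi$ be a fan-in two Boolean circuit with $N$ inputs and depth at most $N^\delta$, where $N$ is sufficiently large. In time $2^{O(\sqrt N)}$ we can construct a program (1), with 0,1 coefficients in $p$ and $W$, such that:*

(a) *$n^{\frac12\log_qn}\le2^{(1+\gamma)N}$, and both $k$ and the number of rows of $W$ are $n^{o(1)}$;*

(b) *if $\Phi$ is satisfiable, then some feasible 0,1 vector has value $k^l$;*

(c) *if $\Phi$ is unsatisfiable, then $p^*<\big(q^{-\binom l2}+\eta\big)k^l$.*

### 3.1 Encoding an Assignment

Put $\gamma'=\gamma/10$. Let $g$ be the largest odd integer with $q^g\le N^{1/10}$, let $K=\mathbb F_{q^g}$, and let $r=\lceil\gamma'g\rceil$. Write $\mathrm{Tr}$ for the trace from $K$ to $\mathbb F_q$. A dimension $b$ will be chosen below, and we put $a=gb$.

Given matrices $B_i\in K^{b\times b}$ for $r\le i\le(g-1)/2$, define $M:K^b\to K^b$ by
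$$Mv=\sum_i\Big(B_i\,v^{q^i}+(B_i^Tv)^{q^{g-i}}\Big),$$
with powers taken coordinatewise. The trace is invariant under $q$-th powers, so
$$\mathrm{Tr}\langle v',Mv\rangle=\sum_i\Big(\mathrm{Tr}\langle v',B_iv^{q^i}\rangle+\mathrm{Tr}\langle v,B_i(v')^{q^i}\rangle\Big)=\mathrm{Tr}\langle v,Mv'\rangle.\tag2$$

Let $h=\lceil\log_2b\rceil$ and $m=2h+1$. Let $e(z)$ be a vector of $b$ distinct multilinear monomials in $z\in K^h$. For $\xi=(z_0,z,z')\in K\times K^h\times K^h=K^m$ and $y\in K^b$, put
$$v(\xi)=z_0\,e(z),\qquad \mathrm{val}(\xi,y)=\langle e(z'),y\rangle,\qquad P_M(\xi)=\mathrm{val}(\xi,Mv(\xi)).$$
The polynomial $P_M$ has total degree at most $\Delta_0=mq^{g-r}$, and degree less than $|K|$ in each variable. Its coefficient of $z_0^{q^i}$ is $\langle e(z'),B_ie(z)^{q^i}\rangle$, which determines $B_i$. Hence the tables of the $P_M$, written in a basis of $K$ over $\mathbb F_q$, form an $\mathbb F_q$-linear code of dimension
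$$N'=\Big(\frac{g+1}2-r\Big)gb^2\ge(1-3\gamma')\frac{a^2}2 .$$

By Gaussian elimination, find $N'$ coordinates on which the codewords take all possible values. Split them into groups of a constant size $c_1$, where $\lfloor c_1\log_2q\rfloor\ge(1-\gamma')c_1\log_2q$. Read $\lfloor c_1\log_2q\rfloor$ bits from each complete group through a fixed surjection. We take the least $b$ that provides $N$ bits. Then $a=\Theta(\sqrt N)$, $m=O(\log N)$, and
$$\frac{a^2}2\log_2q\le\frac{(1+o(1))N}{1-4\gamma'}\le\Big(1+\frac{2\gamma}3+o(1)\Big)N.\tag3$$

Reading these coordinates defines a string $\mathrm{dec}(P)\in\{0,1\}^N$ for *every* function $P:K^m\to K$. Each bit depends on at most $c_1$ values of $P$, and every string equals $\mathrm{dec}(P_M)$ for some $M$.

The next lemma is the usual arithmetization with degree reduction [10, 21, 22].

**Lemma 1** *There are $T=O(N^{2\delta})$ and $\Delta$, with $(T+1)\Delta=o(|K|)$, for which the following holds. Every polynomial $P$ on $K^m$ of degree at most $m\Delta_0$ determines polynomials $U_0=P,U_1,\dots,U_T$ of degree at most $\Delta$, with $U_T(0)=\Phi(\mathrm{dec}(P))$. For each $t\ge1$ and each point $w$ there are points $w',w''$ and a function $G_{t,w}:K^2\to K$ such that*
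$$U_t(w)=G_{t,w}\big(U_{t-1}(w'),U_{t-1}(w'')\big).$$
*The points $w',w''$ and the function $G_{t,w}$ do not depend on $P$, and are computable in time $2^{O(N^\delta)}$.*

*Proof.* Use gates of the form $\alpha_1XY+\alpha_2X+\alpha_3Y+\alpha_4$ over $K$. They include all binary Boolean gates. By interpolation they compute any function $K^{c_1}\to K$ in depth $O(\log|K|)$. So a layered circuit of depth $D=O(N^\delta)$ computes $\Phi(\mathrm{dec}(P))$ from the values of $P$. After unfolding and padding, each layer of gates is indexed by $\{0,1\}^D$, and the output has index $0$.

Suppose a polynomial $U$ holds the values of one layer, starting with $U=P$. Gate $w$ of the next layer has coefficients $\alpha_i(w)$ and reads $U$ at two points $\iota(w),\iota'(w)$. Extend all these functions of $w$ multilinearly to $K^D$. The next polynomial of the sequence is
$$\alpha_1\cdot(U\circ\iota)(U\circ\iota')+\alpha_2\cdot(U\circ\iota)+\alpha_3\cdot(U\circ\iota')+\alpha_4 .$$
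Follow it by $D$ steps, of which the $i$-th replaces the current polynomial $V$ by $(1-w_i)V|_{w_i=0}+w_iV|_{w_i=1}$. The result is the multilinear extension of the new layer.

Every step reads two values of its predecessor. There are $T=D(D+1)$ steps, and all degrees are at most $\Delta=4D(m\Delta_0+D)$. Since $q^{-r}=O(N^{-\gamma'/10})=O(N^{-5\delta})$, we get $(T+1)\Delta/|K|=O(D^4m^2N^{-5\delta})=o(1)$. □

### 3.2 The Program

A *position* is a tuple $\omega=(u,\rho_T,\dots,\rho_0)$ with $u\in K^m$ and all $\rho_t\in K\setminus\{0\}$. The budget $k$ is the number of positions.

A position determines a sequence of points and lines. Start with $w_T=0$. For $t=T,\dots,1$, take the points $w',w''$ that Lemma 1 associates with $(t,w_t)$, and put
$$\ell_t(X)=(1-X)w'+Xw'',\qquad w_{t-1}=\ell_t(\rho_t).$$
Finally, put $\ell_0(X)=w_0+Xu$ and $\xi(\omega)=\ell_0(\rho_0)$. The line $\ell_t$ depends only on the *$t$-history* $(u,\rho_T,\dots,\rho_{t+1})$. For a uniform position, $\xi(\omega)$ is uniform in $K^m$, because $w_0$ does not depend on $u$ and $\rho_0\ne0$.

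A *label* is a tuple $\lambda=(y,f_T,\dots,f_0)$, where $y\in K^b$ and each $f_t$ is a univariate polynomial of degree at most $\Delta$. For a pair $(\omega,\lambda)$ define the *claims* $C_T=1$ and $C_{t-1}=f_t(\rho_t)$ for $t\ge1$. The pair is *admissible* if
$$G_{t,w_t}(f_t(0),f_t(1))=C_t\quad(t\ge1),\qquad f_0(0)=C_0,\qquad f_0(\rho_0)=\mathrm{val}(\xi(\omega),y).$$

There is one variable $x_{\omega,\lambda}$ for every pair. The *mass* of a set of pairs is the sum of its variables divided by $k$. For $\xi\in K^m$ and $\alpha\in K$, let $X(\xi,\alpha)$ be $|K|^m$ times the mass of the pairs with $\xi(\omega)=\xi$ and $\mathrm{val}(\xi,y)=\alpha$. We impose three families of constraints.

**(C1)** For every position $\omega$, $\sum_\lambda x_{\omega,\lambda}\le1$. The inadmissible pairs have mass at most $0$.

**(C2)** For every plane $\Pi\subseteq K^m$, every $Q\subseteq\Pi$ and every $\varphi:Q\to K$,
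$$\sum_{\xi\in Q}X(\xi,\varphi(\xi))\le\max_f\,\#\{\xi\in Q:f(\xi)=\varphi(\xi)\},$$
where $f$ ranges over the polynomials of degree at most $\Delta_0$ on $\Pi$.

**(C3)** For every $t\in\{0,\dots,T\}$, every $t$-history, and every univariate $f^*$ of degree at most $\Delta$,
$$\sum_{\omega\in\Omega}\ \sum_{\lambda:\ f_t\ne f^*,\ f_t(\rho_t)=f^*(\rho_t)}x_{\omega,\lambda}\le\frac{\Delta}{|K|-1}\,|\Omega|,$$
where $\Omega$ is the set of positions with that history.

After scaling, all of these are packing constraints with 0,1 coefficients. Note that (C1) implies $|x|\le k$ and $X(\xi,\alpha)\le1$.

To define the objective, take $l$ pairs $(\omega_i,\lambda_i)$. Let $v_i=v(\xi(\omega_i))$, and let $y_i$ be the first component of $\lambda_i$. The coefficient of this tuple is $1$ if
$$\mathrm{Tr}\langle v_j,y_i\rangle=\mathrm{Tr}\langle v_i,y_j\rangle\quad\text{for all }i<j,\tag4$$
and is $0$ otherwise.

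### 3.3 Proof of Theorem 3

*Size.* We have $\log k=O((T+m)\log N)=o(\sqrt N)$ and
$$n=k\,q^a\,|K|^{(\Delta+1)(T+1)}=q^{(1+o(1))a}.$$
The number of constraints is $2^{O(|K|^2\log|K|)}=2^{o(\sqrt N)}$. With (3) this gives (a). Exhaustive enumeration constructs the program in time $2^{O(\sqrt N)}$.

*Completeness.* Choose $M$ with $\Phi(\mathrm{dec}(P_M))=1$, and apply Lemma 1 to $P=P_M$. At each position give value $1$ to the label with $y=Mv(\xi(\omega))$ and
$$f_t=U_{t-1}\circ\ell_t\quad(t\ge1),\qquad f_0=P\circ\ell_0.\tag5$$
Give value $0$ to all other labels. Then $C_t=U_t(w_t)$, so the chosen pairs are admissible and (C1) holds. Next, $X(\xi,\alpha)$ is the indicator of $P(\xi)=\alpha$, which gives (C2). The polynomial $f_t$ depends only on the $t$-history. If it differs from $f^*$, the two agree for at most $\Delta$ values of $\rho_t$, which gives (C3). By (2), every tuple of chosen pairs satisfies (4). Hence $p(x)=k^l$.

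*Soundness.* Let $x$ be feasible with $p(x)\ge(q^{-\binom l2}+\eta)k^l$, and put $\tau=\eta^2/4$. We show in three steps that $\Phi$ is satisfiable.

*Step 1: the vectors $y$ are concentrated.* For $\zeta=(z_0,z)\in K^{h+1}$ write $v(\zeta)=z_0e(z)$. Let $\bar x(\zeta,y)$ be $|K|^{h+1}$ times the mass of the pairs whose point $\xi(\omega)$ begins with $\zeta$ and whose label begins with $y$. Then $\sum_y\bar x(\zeta,y)\le1$ and
$$\frac{p(x)}{k^l}=\mathop{\mathbb E}_{\zeta_1,\dots,\zeta_l}\ \sum_{y_1,\dots,y_l}\mathbf 1[(4)\text{ holds}]\prod_i\bar x(\zeta_i,y_i).$$
Let $\psi=\chi\circ\mathrm{Tr}$, where $\chi$ is a non-trivial additive character of $\mathbb F_q$. The indicator of (4) is the average, over $(t_{ij})\in\mathbb F_q^{\binom l2}$, of
$$\prod_{i<j}\psi\big(t_{ij}(\langle v_j,y_i\rangle-\langle v_i,y_j\rangle)\big).$$
The zero tuple contributes at most $q^{-\binom l2}$ to $p(x)/k^l$. So for some non-zero tuple, the expression with this product in place of the indicator has modulus at least $\eta$. Say $t=t_{12}\ne0$.

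The choices of $(\zeta_i,y_i)_{i\ge3}$ have total weight at most one. We can therefore fix them so that the remaining expression still has modulus at least $\eta$. For given $\zeta_1,\zeta_2$, the sums over $y_1$ and $y_2$ now factor. The second has modulus at most one. The first is
$$F(\zeta_1,\zeta_2)=\sum_y\bar x(\zeta_1,y)\,\theta(\zeta_1,y)\,\psi(t\langle v(\zeta_2),y\rangle),\qquad\text{where }|\theta|=1.$$
Hence $\mathbb E|F|^2\ge\eta^2$. For $y\ne y'$, averaging first over $z_0$ gives
$$\mathop{\mathbb E}_{\zeta}\psi(t\langle v(\zeta),y-y'\rangle)=\Pr_z[\langle e(z),y-y'\rangle=0]\le h/|K|,$$
by the Schwartz–Zippel lemma. Expanding $|F|^2$, we obtain
$$\eta^2\le\mathop{\mathbb E}_\zeta\sum_y\bar x(\zeta,y)^2+\frac h{|K|}\le\mathop{\mathbb E}_\zeta\max_y\bar x(\zeta,y)+o(1).$$
Let $y_\zeta$ attain the maximum, and put $\varphi(\xi)=\mathrm{val}(\xi,y_\zeta)$ for $\xi=(\zeta,z')$. For large $N$,
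$$\mathop{\mathbb E}_\xi X(\xi,\varphi(\xi))\ge\mathop{\mathbb E}_\zeta\bar x(\zeta,y_\zeta)\ge2\tau.$$
So the set $H=\{\xi:X(\xi,\varphi(\xi))\ge\tau\}$ has density at least $\tau$.

*Step 2: one polynomial accounts for constant mass.* Apply (C2) with $Q=\Pi\cap H$. Each plane $\Pi$ then has a polynomial of degree at most $\Delta_0$ that agrees with $\varphi$ on at least $\tau|\Pi\cap H|$ points of $H$. Thus every function $\tilde\varphi$ that equals $\varphi$ on $H$ satisfies the hypothesis of Theorem 1 with agreement $\tau^2$.

Choose the values of $\tilde\varphi$ outside $H$ independently and uniformly. The number of polynomials of degree at most $m\Delta_0$ is at most
$$|K|^{(m\Delta_0+1)^m}=\exp(o(|K|^m)),$$
since $m\Delta_0+1\le|K|/2$ and $\ln|K|=o(2^m)$. By Hoeffding's inequality and a union bound, we can fix $\tilde\varphi$ so that none of them agrees with it on more than $\tau^2|K|^m/2$ points outside $H$.

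The error term of Theorem 1 is $o(1)$, because $\Delta_0/|K|=N^{-\Omega(1)}$ and $m=O(\log N)$. So some $P$ of degree at most $m\Delta_0$ agrees with $\varphi$ on at least $\tau^2|K|^m/3$ points of $H$. Consequently, the admissible pairs with
$$\mathrm{val}(\xi(\omega),y)=P(\xi(\omega))\tag6$$
have mass at least $\tau^3/3$.

*Step 3: this polynomial encodes a satisfying assignment.* Suppose that $\Phi(\mathrm{dec}(P))=0$. Apply Lemma 1 to $P$, and let $f_t^*$ be the polynomials given by (5). Each depends only on the $t$-history.

Consider an admissible pair satisfying (6), and call $C_t$ *false* if $C_t\ne U_t(w_t)$. The claim $C_T$ is false. Let $t$ be the least index of a false claim. Admissibility gives $f_t\ne f_t^*$. Moreover $f_t(\rho_t)=f_t^*(\rho_t)$. For $t\ge1$ this holds because $C_{t-1}$ is true, and for $t=0$ it follows from (6).

The pair is therefore counted in the constraint (C3) for $t$, its $t$-history and $f_t^*$. Summing these constraints over all $t$ and all $t$-histories gives
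$$\frac{\tau^3}3\le\frac{(T+1)\Delta}{|K|-1}=o(1),$$
a contradiction. □

## 4 Approximating Positive Programs in Parallel

We now give the algorithm. Auxiliary notation is independent of that of Section 3. For $0<s<c\le1$ let
$$\mathrm{KL}(c,s)=c\ln\frac cs+(1-c)\ln\frac{1-c}{1-s}=\sup_{\lambda>0}\big(c\ln(1+\lambda)-\ln(1+\lambda s)\big).$$
In particular, $\mathrm{KL}(1,s)=\ln(1/s)$.

**Theorem 4** *Fix $0<s<c\le1$ and $\gamma>0$. Given a program (1) with $p^*\ge ck^l$, we can find a feasible $x$ with $p(x)\ge sk^l$, deterministically, in time polylogarithmic in $L$ with*
$$L^{O(1)}\exp\left((1+\gamma)\binom l2\frac{\ln^2(n/k)}{2\,\mathrm{KL}(c,s)}\right)$$
*processors.*

We first add variables that occur in neither $p$ nor $W$, so that $n$ becomes a power of two between two and four times its original value. Some optimal solution $x^*$ now has $|x^*|=k$. Put $R=n/k$ and $u=x^*/k$. Let $\mathcal K$ be the set of $w$ for which $kw$ is feasible. Every $w\in\mathcal K$ has $|w|\le1$ and entries at most $1/k$.

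Let $A$ be the symmetric $l$-linear form with $A(x,\dots,x)=p(x)$. Its coefficients lie in $[0,1]$. Among its arguments, $w^j$ denotes $j$ copies of $w$, and an index $i$ denotes the $i$-th unit vector. Given a map $\pi:[t]\to[n]$ and a vector $\mu$ on $[t]$, let $\bar\mu_i=\sum_{r:\pi(r)=i}\mu_r$.

We need two lemmas. The first is a form of exhaustive sampling [4] with a sample only slightly larger than $R$. It is proved in Subsection 4.2.

**Lemma 2 (Sampling)** *Fix $\beta,\gamma\in(0,1)$. For some $t$ with $R\le t=O(R^{1+\gamma})$, we can list in NC polynomially many maps $\pi:[t]\to[n]$, one of which has the following property. There is a probability vector $z$ on $[t]$ such that*
$$|A(\bar\mu^j,w^{l-1-j},\bar z-u)|\le\beta\tag7$$
*for all $0\le j<l$, all probability vectors $\mu$ on $[t]$, and all $w\in\mathcal K$.*

**Lemma 3 (Separation)** *Fix $\beta\in(0,1/2)$. Given a probability vector $\nu$ on $[n]$, we can find in NC either*

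(i) *a vector $w\in\mathcal K$ with $w\le\nu$ and $|w|\ge1-2\beta$, or*

(ii) *a vector $h\in[0,1]^n$ with $\langle h,u'-\nu\rangle\ge\beta$ for every probability vector $u'\in\mathcal K$.*

*Proof.* Write $\mathcal K=\{w\ge0:Bw\le d'\}$ with $B,d'\ge0$. Apply Theorem 2 to the problem of maximizing $|w|$ subject to $w\le\nu$ and $Bw\le d'$. Rows with right-hand side zero only delete variables, and their dual multipliers cost nothing. We obtain a feasible $w$ and vectors $y,y'\ge0$ with
$$y+B^Ty'\ge\mathbf 1,\qquad\langle\nu,y\rangle+\langle d',y'\rangle\le(1+\beta)|w|.$$
If (i) fails, the last quantity is at most $1-\beta$. Put $h=\max(0,\mathbf 1-B^Ty')$. Then $\langle h,\nu\rangle\le\langle\nu,y\rangle$ and $\langle h,u'\rangle\ge1-\langle d',y'\rangle$, which gives (ii). □

### 4.1 Reducing the Program to Positive LP

We may assume $\gamma<1$. Choose a rational $\lambda>0$, and then a small rational $\beta>0$, so that the number $\rho$ defined by
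$$\binom l2\rho=(c-l\beta)\ln(1+\lambda)-\ln\big(1+\lambda(s+5l\beta)\big)-l\beta\tag8$$
satisfies $\binom l2\rho\ge\mathrm{KL}(c,s)/(1+\gamma)$. Put $\zeta=\beta^2/4$.

*Reweighting.* Let $\mu$ be a positive probability vector and let $f$ have entries in $[1,2+\lambda]$. Define $\mu*f$ by rounding each $f_i$ up to a multiple of $\zeta$, multiplying $\mu_i$ by the result, and normalizing. For a probability vector $z$ put $G_z(\mu)=\sum z_i\ln(1/\mu_i)$. With $\Lambda=\ln(3+\lambda)$ we have
$$\langle z,\ln f\rangle-\ln\langle\mu,f\rangle-\zeta\ \le\ G_z(\mu)-G_z(\mu*f)\ \le\ \Lambda.\tag9$$
Since $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$, it follows that for $h$ with entries in $[0,1]$,
$$\langle h,z-\mu\rangle\ge\beta\quad\Longrightarrow\quad G_z(\mu)-G_z(\mu*(1+\beta h))\ge\beta^2/2-\zeta=\zeta.\tag{10}$$

*The search tree.* For every map $\pi$ of Lemma 2, in parallel, we build a tree. A node is a pair $(\mu,\nu)$ of probability vectors on $[t]$ and $[n]$. Both are uniform at the root. At each node we apply Lemma 3 to $\nu$.

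(1). If it returns $h$, the only child is $(\mu,\nu*(1+\beta h))$.

If it returns $w$, we record the feasible solution $kw$ and create the following children for each $j=0,\dots,l-1$.

(2). With $h_j(i)=A(\bar\mu^j,w^{l-1-j},i)$, the two children
$$(\mu,\ \nu*(1+\beta h_j))\qquad\text{and}\qquad(\mu*(1+\beta(1-h_j\circ\pi)),\ \nu).$$

(3). For each $\mathbf r=(r_1,\dots,r_j)\in[t]^j$, the child $(\mu*f_{\mathbf r},\nu)$, where
$$f_{\mathbf r}(r)=1+\lambda A(\pi(r_1),\dots,\pi(r_j),\pi(r),\bar\mu^{l-1-j}).$$

The root has weight $1$. A child has $1/(6l)$ times the weight of its parent, with a further factor $\mu_{r_1}\cdots\mu_{r_j}$ in case (3). We keep only the nodes of weight at least $e^{-S}$, where
$$S=\frac{\ln^2t+\Lambda\ln t}{2\rho}+\frac{2\ln t}{\zeta}\ln(6l).$$
The threshold may be rounded down to a rational within a factor of two. The output is the best recorded solution.

*Cost.* The children of a node have at most half its weight in total. So we keep $O(e^S)$ nodes, on $O(S)=O(\log^2n)$ levels. Each node has polynomially many children. Its vectors are normalized products of $O(S)$ rationals of constant length, so it can be processed in NC. Building the tree level by level takes polylogarithmic time with $L^{O(1)}e^S$ processors. Moreover,
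$$S\le(1+\gamma)^3\binom l2\frac{\ln^2R}{2\,\mathrm{KL}(c,s)}+O(\log n).$$
The padding changes $\ln^2R$ by $O(\log n)$. Starting with a smaller $\gamma$ therefore gives the bound of Theorem 4.

*Correctness.* Fix $\pi$ and $z$ satisfying (7). We follow a path in the unpruned tree, and stop at the first node that records a solution of value at least $sk^l$. We show that every other node has a child in which $G_z(\mu)$ or $G_u(\nu)$ falls by at least $\zeta$, while the other is unchanged.

If Lemma 3 returns $h$, this follows from (10). Otherwise it returns $w$ with $p(w)<s$, and there are two cases.

Suppose first that $p(\bar\mu)\ge s+5l\beta$. Since $p(\bar\mu)-p(w)=\sum_j\langle h_j,\bar\mu-w\rangle$, some $j$ has $\langle h_j,\bar\mu-w\rangle\ge5\beta$. We have $\langle h_j,\bar z-u\rangle\le\beta$ by (7), and $\langle h_j,\nu-w\rangle\le2\beta$ by Lemma 3. Hence
$$\langle h_j,\bar\mu-\bar z\rangle+\langle h_j,u-\nu\rangle\ge2\beta.$$
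One of these terms is at least $\beta$, so (10) applies to one of the children (2).

Suppose now that $p(\bar\mu)<s+5l\beta$. Draw $r_1,\dots,r_l$ independently from $z$, and put
$$J_j=\mathbb E\ln\big(1+\lambda A(\pi(r_1),\dots,\pi(r_j),\bar\mu^{l-j})\big).$$
Then $J_0\le\ln(1+\lambda(s+5l\beta))$. Taking $\mu=z$ and $w=u$ in (7) and summing over $j$ gives $p(\bar z)\ge c-l\beta$. Since $\ln(1+\lambda y)\ge y\ln(1+\lambda)$ on $[0,1]$, we get $J_l\ge(c-l\beta)\ln(1+\lambda)$. By (8),
$$J_l-J_0\ge\sum_{j=0}^{l-1}(j\rho+\beta),$$
so some $j$ has $J_{j+1}-J_j\ge j\rho+\beta$.

Write $G=G_z(\mu)$, which is positive because $\mu$ is positive and $t\ge2$. For $\mathbf r\in[t]^j$ put
$$\mathrm{gain}(\mathbf r)=G-G_z(\mu*f_{\mathbf r}),\qquad\mathrm{cost}(\mathbf r)=\sum_{i=1}^j\ln(1/\mu_{r_i}).$$
By (9), $\mathbb E\,\mathrm{gain}\ge J_{j+1}-J_j-\zeta\ge j\rho+\zeta$. Also $\mathbb E\,\mathrm{cost}=jG$. Hence some $\mathbf r$ satisfies
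$$G\cdot(\mathrm{gain}(\mathbf r)-\zeta)\ge\rho\cdot\mathrm{cost}(\mathbf r)\ge0.$$
We move to this child. Its gain is at least $\zeta$. If $G'$ is the new value of $G_z$, then $G-G'\le\Lambda$ gives
$$\rho\cdot\mathrm{cost}(\mathbf r)\le G(G-G')\le\tfrac12\big(G^2-G'^2+\Lambda(G-G')\big).\tag{11}$$

The potential $G_z(\mu)$ starts at $\ln t$ and stays non-negative. The potential $G_u(\nu)$ starts at $\ln n$ and stays at least the entropy of $u$, which is at least $\ln k$. The path therefore stops within $2\ln t/\zeta$ steps. Since $G_z$ never increases along it, (11) telescopes, and the costs add up to at most $(\ln^2t+\Lambda\ln t)/(2\rho)$. Thus every node of the path has weight at least $e^{-S}$ and is kept. This proves Theorem 4, given Lemma 2. □

### 4.2 Derandomization

We prove Lemma 2. Let $m$ be an even constant with $m\gamma\ge2l(1+\gamma)$. Let $t=\lceil CR^{1+\gamma}\rceil$ for a large constant $C$, and put $\theta=R/t$. Then $\theta\le t^{-\gamma/(1+\gamma)}$, so $\theta^{m/2}\le t^{-l}$.

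We list the standard family of $(m+l)$-wise independent uniform maps $[t]\to[n]$, given by polynomials over a field of characteristic two. It has polynomial size. Choose $\pi$ from it at random, and put $z'_r=nu_{\pi(r)}/t\in[0,\theta]$. For $f\in[0,1]^n$ let
$$Y(f)=\langle f,\bar z'-u\rangle=\sum_rY_r,\qquad Y_r=z'_rf(\pi(r))-\langle f,u\rangle/t.$$
For fixed $f$, the $Y_r$ have mean zero, $|Y_r|\le\theta$, and $\sum_r\mathbb EY_r^2\le\theta$. Hence $\sum_r\mathbb E|Y_r|^i\le\theta^{i-1}\le\theta^{i/2}$ for $i\ge2$. In the expansion of $\mathbb E\,Y(f)^m$, the terms in which some index occurs exactly once vanish. Grouping the others by their pattern of equal indices gives
$$\mathbb E\,Y(f)^m=O(\theta^{m/2}),$$
with a constant depending only on $m$. The same bound holds, with a constant depending also on $l$, if $f$ depends on the values of $\pi$ at fewer than $l$ specified places. Indeed, we can condition on those values and remove their terms, which changes $Y(f)$ by at most $l\theta$.

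Now consider
$$Z=Y(\mathbf 1)^m+\sum_{j=0}^{l-1}\ \sum_{\mathbf r\in[t]^j}\ \sum_{\mathbf i\in[n]^{l-1-j}}k^{-(l-1-j)}\;Y\big(A(\pi(\mathbf r),\mathbf i,\cdot)\big)^m.$$
Since $R\le t$, we have $\mathbb EZ=O(t^{l-1}\theta^{m/2})=O(1/t)$. For $C$ large enough, some $\pi$ has $Z\le(\beta/2)^m$.

Fix this $\pi$. The number $A(\bar\mu^j,w^{l-1-j},\bar z'-u)$ is a combination of the numbers $Y(A(\pi(\mathbf r),\mathbf i,\cdot))$. Its coefficients are non-negative, add up to at most one, and are each at most $k^{-(l-1-j)}$. By convexity its $m$-th power is at most $Z$, so its modulus is at most $\beta/2$. The first term of $Z$ shows that $|z'|$ is within $\beta/2$ of $1$. So $z=z'/|z'|$ is within $\beta/2$ of $z'$ in the $\ell_1$ norm, and (7) follows. □

### 4.3 Extensions

Run Theorem 4 for all multiples $c$ of $\varepsilon/2$ in $[\varepsilon,1]$, with $s=c-\varepsilon/2$, and return the best of the recorded solutions and $0$. This gives the following.

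**Corollary 1** *Fix $C,\varepsilon>0$. For programs (1) with $k\ge n2^{-C\sqrt{\log n}}$, we can find in NC a feasible $x$ with $p(x)\ge p^*-\varepsilon k^l$. In particular, there is an NCAS for those among them with $p^*=\Omega(k^l)$.*

The case $k=n$ contains the relaxations of the positive smooth packing programs of [20]. To make their objective homogeneous, add $n$ unconstrained variables, double the budget, and multiply each term of degree $i$ by the $(l-i)$-th power of the average of the new variables. The coefficients become $O(1)$, and setting the new variables to one never decreases the objective.

We can also return 0,1 vectors if, as in [20], small violations are allowed. Suppose $W$ has polynomially many rows, with entries in $[0,1]$. The NC lattice approximation algorithm of [18] rounds $x$ to a 0,1 vector while changing each of polynomially many linear forms with coefficients in $[0,1]$ by $O(n^{2/3})$. Apply it to the rows of $W$, the budget, and all the forms $A(i_1,\dots,i_{l-1},\cdot)$. In the range of Corollary 1, the constraints are then violated by $O(n^{2/3})$. By telescoping, the objective changes by $O(k^{l-1}n^{2/3})=o(k^l)$.

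## 5 Applications

### 5.1 The Approximation Exponent

**Theorem 5** *For every prime power $q$ and every $s$ with $q^{-\binom l2}<s<1$,*
$$\frac{\sigma}{2\ln q}\ \le\ E_l(s)\ \le\ \frac{\binom l2}{2\ln(1/s)}.$$
*The upper bound is achieved in polylogarithmic parallel time.*

*Proof.* The upper bound is Theorem 4 with $c=1$. For the lower bound, take an algorithm with exponent $\kappa$. Given a circuit of polylogarithmic depth, apply Theorem 3 with $\eta=s-q^{-\binom l2}$. Run the algorithm for its allotted time, and accept if it outputs a feasible $x$ with $p(x)\ge sk^l$. This decides satisfiability in time
$$2^{O(\sqrt N)}\exp(\kappa\ln^2n)\le2^{2\kappa(\ln q)(1+\gamma)N+O(\sqrt N)}.$$
Since $\gamma$ is arbitrary, $\sigma\le2\kappa\ln q$. □

**Corollary 2** *Assume NC-SETH. For every prime power $q$,*
$$\lim_{s\downarrow q^{-\binom l2}}E_l(s)=\frac1{2\ln q}.$$
*Furthermore, $E_l(s)=(1-o(1))\binom l2\big/(2\ln(1/s))$ as $s\to0$.*

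*Proof.* The first statement is immediate. For the second, take for $q$ the least power of two greater than $s^{-1/\binom l2}$. □

### 5.2 The Range of Budgets

We finally show that the range in Corollary 1 cannot be enlarged. For this it suffices that $\sigma>0$.

**Theorem 6** *Assume $\sigma>0$. Let $s>0$, and let $g(n)/\sqrt{\log n}\to\infty$. No polynomial-time algorithm finds a solution of value at least $sk^l$ for all full programs with $k\ge n2^{-g(n)}$. This holds even if $p$ and $W$ have 0,1 coefficients, $W$ has at most $n$ rows, and the solution may violate $Wx\le d$ and the budget by $O(n^{2/3})$.*

*Proof.* Choose $q$ and $\eta$ with $q^{-\binom l2}+\eta\le s/2$, and apply Theorem 3 with $\gamma=1$. Fix $\varepsilon>0$ and put $R=\lceil2^{\varepsilon N}\rceil$. Replace every variable by the sum of $R$ copies, and multiply the right-hand sides and the budget by $R$. The new program has $n'=Rn$ variables, budget $k'=Rk$, and optimum $R^lp^*$. Since $n'/k'=2^{O(\sqrt N)}$ and $\log_2n'\ge\varepsilon N$, we have $k'\ge n'2^{-g(n')}$ for large $N$.

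If the circuit is satisfiable, the new program is full. Conversely, suppose it has a solution of value at least $s(k')^l$ with violations $O((n')^{2/3})$. Averaging the copies gives a vector $x$ with $p(x)\ge sk^l$ that violates each original constraint by at most some $\theta=2^{-\Omega(N)}$. Replace each $x_i$ by $\max(0,x_i-\theta)$. The left-hand side of each constraint either falls by at least $\theta$ or becomes zero, so the new vector is feasible. The objective falls by at most $l\,n^l\theta=o(1)$. By Theorem 3(c), the circuit is satisfiable.

A polynomial-time algorithm would therefore decide satisfiability in time $2^{O(\varepsilon N)}$, with a constant independent of $\varepsilon$. This gives $\sigma=0$. □

## Open Questions

Determine $E_2(s)$ when $1/s$ is not close to a prime power. Our construction needs a field, and we do not know whether the upper bound is attained near $s=1/6$. Decide whether the constant in Theorem 4 is optimal for $c<1$. It would also be interesting to obtain the constant $1/2$ with the budget as the only constraint, or for free games.
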